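# A Sharp Bound on the Cost of Convexity in Weighted Least-Squares Signal Recovery

Claude

*Autonomous unpublished manuscript*

Abstract—**Consider linear measurements, in white Gaussian noise, of a signal in a compact subset of a Hilbert space. It is shown that any recovery procedure can be replaced by weighted least squares with a data-independent convex penalty. At every signal in the set, the new mean square error is at most that of the procedure averaged over all lower signal-to-noise ratios, plus an arbitrarily small tolerance. The set need not be convex or symmetric, and the operator is arbitrary. In particular, convex programs attain every minimax rate $\sigma^{2\theta}$ with $\theta<1$ within the factor $1/(1-\theta)$. Scalar examples show that the average cannot be improved, and a three-dimensional example shows that the weights cannot be dropped. No claim is made that the penalty can be evaluated efficiently.**

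## I. INTRODUCTION

A standard way to recover a signal $x$ in a Hilbert space $\mathcal H$ from noisy linear data

$$y=Lx+\sigma g\tag{1}$$

is to fit the data by least squares while a closed convex set $S$ encodes prior knowledge. Given orthonormal vectors $(u_j)_{1\le j\le p}$, positive weights $(\alpha_j)_{0\le j\le p}$, and a reference signal $r$, the problem reads

$$\underset{x\in S}{\text{minimize}}\quad \alpha_0\|x-r\|^2+\sum_{j=1}^p\alpha_j\langle Lx-y\mid u_j\rangle^2.\tag{2}$$

This is an instance of the quadratic recovery problem for which Combettes [7] gave a strongly convergent algorithm. Its penalized counterpart, with $f$ convex, is

$$\underset{x\in\mathcal H}{\text{minimize}}\quad \sum_{j=1}^p\alpha_j\langle Lx-y\mid u_j\rangle^2+f(x).\tag{3}$$

Convergence theory says how to reach the solution $\overline x(y)$ of such a problem. It does not say how much accuracy is lost by posing the problem in this form. Realistic signal classes are seldom convex, and an optimal estimator need not solve any problem of type (2) or (3).

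This paper bounds that loss for white Gaussian noise and mean square error. Let $K$ be a compact set of signals, and let $e_\xi(x,s)$ be the mean square error of an arbitrary procedure $\xi$ at signal $x$ and noise level $s$. For every $\varepsilon>0$ we obtain weights and a convex $f$, both independent of $y$, such that

$$(\forall x\in K)\quad \mathsf E\|\overline x(y)-x\|^2\le\int_0^1e_\xi\big(x,\sigma/\sqrt t\,\big)\,dt+\varepsilon.\tag{4}$$

The same holds for (2), with $S\supset K$, if $\mathcal H$ is infinite dimensional or has one spare unobserved coordinate. The bound involves no dimension, condition number, or unspecified constant.

Write $R(\sigma)$ for the minimax mean square error over $K$. Up to the tolerance $\varepsilon$, we obtain the following consequences.

- A bound $R(s)\le Cs^{2\theta}$, with $0\le\theta<1$, passes to convex programs with $C$ replaced by $C/(1-\theta)$.
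- If $R$ is slowly varying at zero, as with logarithmic rates, convex programs are asymptotically minimax with the exact constant.
- If $K$ is star-shaped, and in particular if it is convex, the loss is at most a logarithmic factor.

Section II fixes the setting and Section III reviews earlier work. Section IV gives the construction and the main theorem. Section V shows that neither the average nor the weighting can be improved away. Section VI concludes, and all proofs are in the Appendix.

## II. NOTATION, ASSUMPTIONS, AND MATHEMATICAL BACKGROUND

### A. Notation

Scalar products are written $\langle\cdot\mid\cdot\rangle$, and $P_C$ is the projector onto a closed convex set $C$. The standard normal density and distribution function are $\phi$ and $\Phi$. For $z\in\mathbb R^p$ we write $z_{<j}=(z_1,\dots,z_{j-1})$ and $z_{\ge j}=(z_j,\dots,z_p)$. Differential entropy, in nats, is denoted by $\mathsf h$.

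### B. Assumptions

**Assumption 1** *$\mathcal H$ is a separable real Hilbert space and $K\subset\mathcal H$ is nonempty and compact. In (1), $L\colon\mathcal H\to\mathbb R^m$ is nonzero, bounded, and linear, $\sigma>0$, and $g$ is standard Gaussian.*

Let $p$ be the rank of $L$ and $N$ its kernel. Let $s_1\ge\dots\ge s_p>0$ be its singular values, with orthonormal singular vectors satisfying $Lv_j=s_ju_j$. These are the vectors $u_j$ used in (2) and (3). Set

$$z_j(x)=\frac{\langle Lx\mid u_j\rangle}{\sigma},\qquad \eta_j=\frac{\langle y\mid u_j\rangle}{\sigma},\qquad q_j=\frac{\sigma^2}{s_j^2}.$$

Then $\eta=z(x)+G$, where $G$ is standard Gaussian in $\mathbb R^p$, and the rest of $y$ is independent noise. Moreover,

$$\|x\|^2=\sum_{j=1}^pq_jz_j(x)^2+\|P_Nx\|^2,\qquad q_1\le\dots\le q_p.\tag{5}$$

We put $\overline q=\sum_jq_j$, $d=\max_{x\in K}\|x\|$, and $a=\max\{1,\max_{x\in K}\|Lx\|/\sigma\}$.

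### C. Risks

A *procedure* is a jointly Borel family of maps $\xi_s\colon\mathbb R^m\to\mathcal H$, indexed by $s\ge\sigma$. Its error is $e_\xi(x,s)=\mathsf E\|\xi_s(Lx+sg)-x\|^2$. A *prior* is a Borel probability measure $\mu$ on $K$. The Bayes and minimax risks are

$$B_\mu(s)=\inf_\xi\int e_\xi(x,s)\,d\mu(x),\qquad R(s)=\inf_\xi\sup_{x\in K}e_\xi(x,s).$$

Both are nondecreasing in $s$, since an estimator may add noise to its input and average the result.

**Lemma 2** [14, Thm. 2] *Let $Z$ be a square-integrable random vector in a Euclidean space and let $G$ be an independent standard Gaussian vector. Then*

$$2\big(\mathsf h(Z+G)-\mathsf h(G)\big)=\int_0^1\mathsf E\big\|Z-\mathsf E[Z\mid\sqrt tZ+G]\big\|^2dt.$$

The next notion lets us treat pointwise and minimax bounds together.

**Definition 3** *A budget is a continuous function $\rho\colon K\to\mathbb R$ such that $\int\rho\,d\mu\ge\int_0^1B_\mu(\sigma/\sqrt t)\,dt$ for every prior $\mu$.*

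**Proposition 4** (See Appendix)

i) *For every procedure $\xi$ there is a budget $\rho$ with $\rho(x)\le\int_0^1e_\xi(x,\sigma/\sqrt t)\,dt$ on $K$.*

ii) *The constant $\int_0^1R(\sigma/\sqrt t)\,dt$ is a budget.*

## III. EXISTING RESULTS

### A. Guarantees under geometric hypotheses

Donoho [9] showed that affine estimators of one linear functional are nearly minimax on convex sets. For the whole signal, Juditsky and Nemirovski proved that linear estimators [15] and polyhedral estimators [16] are minimax up to logarithmic factors when the signal set belongs to a family of symmetric convex sets called spectratopes. Their estimators are efficiently computable, which is not claimed here. Neykov [18] determined the minimax rate on every bounded convex set when $L=\mathrm{Id}$, using an estimator built from nested packings.

### B. Limits of least squares

Projecting the data onto a convex signal set can be far from minimax [6]. The posterior mean can be written as a penalized least-squares estimator, but with a penalty that is generally nonconvex [12], [13]. Celentano and Montanari [5] established a gap between convexly penalized least squares and Bayes-optimal message passing for Gaussian designs. Rotationally invariant designs are studied in [21]. These two works use an unweighted data term.

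Any continuous map on a compact convex set is the solution map of a parametric convex program if the parameter may enter freely [1]. This does not apply to (3), where $y$ enters only through a quadratic residual. Theorem 13 shows that the restriction has a real cost.

### C. Sources of the tools

Guo, Shamai, and Verdú [14], building on Duncan [11], showed that the causal filtering error in a continuous-time Gaussian channel equals the smoothing error averaged over lower signal-to-noise ratios. We use this idea with the index of the singular values in place of time.

We also use Rosenblatt's transform [19], the scalar case of Caffarelli's contraction theorem [3], and an entropy estimate of the kind used by Talagrand [20]. The passage from a nonexpansive gradient to a convex penalty is due to Moreau [17]. The idea that rapidly decreasing weights turn gradient maps into triangular maps comes from Carlier, Galichon, and Santambrogio [4].

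## IV. PROPOSED CONSTRUCTION

We first show that the singular coefficients can be estimated one at a time, starting with the best observed. We then approximate this sequential rule by a single convex program.

### A. Sequential shrinkage

**Definition 5** *A sequential rule is a pair of $C^\infty$ maps $T\colon\mathbb R^p\to\mathbb R^p$ and $w\colon\mathbb R^p\to N$ such that $\|w\|\le d$, each $T_j$ depends only on $\eta_1,\dots,\eta_j$, and, for $k,l<j$,*

$$|T_j|\le a,\qquad0\le\partial_jT_j\le1,\qquad|\partial_kT_j|\le3a,\qquad|\partial_k\partial_lT_j|\le17a^2.\tag{6}$$

*Its risk at $x\in K$, with $z=z(x)$, is*

$$\mathcal R_{T,w}(x)=\sum_jq_j\mathsf E\big(T_j(z+G)-z_j\big)^2+\mathsf E\|w(z+G)-P_Nx\|^2.$$

Let $X$ have law $\mu$, and set $Z=z(X)$ and $Y=Z+G$. Define

$$F_j(\eta)=\mathsf P(Y_j\le\eta_j\mid Y_{<j}=\eta_{<j}),\qquad T_j(\eta)=\eta_j-\Phi^{-1}(F_j(\eta)),\qquad w(\eta)=\mathsf E[P_NX\mid Y=\eta].\tag{7}$$

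The residual $Y-T(Y)$ has exactly the law of the noise. This is a strong form of the set theoretic principle that a residual should resemble the noise [8], [22].

**Proposition 6** (See Appendix) *For every prior $\mu$, the pair (7) is a sequential rule and*

$$\int\mathcal R_{T,w}\,d\mu\le\int_0^1B_\mu(\sigma/\sqrt t)\,dt.$$

**Proposition 7** (See Appendix) *For every budget $\rho$ and every $\varepsilon>0$, some sequential rule satisfies $\mathcal R_{T,w}\le\rho+\varepsilon$ on $K$.*

### B. Convex realization

Fix a sequential rule and $\delta\in\,]0,1/6]$. Take positive weights such that

$$\alpha_{j+1}\le\tau\alpha_j\quad(1\le j<p),\qquad\text{where}\quad\tau=\Big(\frac{\delta}{6p}\Big)^4a^{-6}.\tag{8}$$

Put $A=\operatorname{diag}(\alpha_1,\dots,\alpha_p)$, $b=4a/\delta$, and $\chi(s)=\exp(-s^2/b^2)$. Define

$$\psi_j(\eta)=\chi(\eta_j)\int_0^{\eta_j}T_j(\eta_{<j},s)\,ds,\qquad\psi(\eta)=\sum_j\alpha_j\Big((1-6\delta)\psi_j(\eta)+\frac{3\delta}{2}\eta_j^2\Big).\tag{9}$$

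**Proposition 8** (See Appendix) *On $\mathbb R^p$ we have $\delta A\preceq\nabla^2\psi\preceq(1-\delta)A$. The map $\widetilde T=A^{-1}\nabla\psi$ satisfies*

$$|\widetilde T_j(\eta)-T_j(\eta)|\le7\delta a+\tfrac72\delta|\eta_j|.$$

Thus $\widetilde T$ is close to $T$ and is a proximity operator in the metric defined by $A$.

### C. Main result

**Theorem 9** (See Appendix) *Suppose that Assumption 1 holds. Let $\rho$ be a budget, let $\varepsilon>0$, and take any positive weights satisfying (8) with*

$$\delta=\min\Big\{\frac16,\frac{\varepsilon}{216\,a^2\overline q}\Big\}.$$

i) *There is a convex function $f\colon\mathcal H\to\mathbb R$, bounded on bounded sets, such that (3) has a unique solution $\overline x(y)$ for every $y$, and*

$$(\forall x\in K)\quad\mathsf E\|\overline x(Lx+\sigma g)-x\|^2\le\rho(x)+\varepsilon.$$

ii) *Suppose also that $\mathcal H$ is infinite dimensional or that $N$ contains a nonzero vector orthogonal to $K$. Then there are $\alpha_0>0$, $r\in\mathcal H$, and a convex function $f_0\colon\mathcal H\to\mathbb R$, bounded on bounded sets, with the following properties. The set $S=\{f_0\le0\}$ contains $K$, and the solution of (2) has mean square error at most $\rho(x)+2\varepsilon$ at every $x\in K$.*

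The extra hypothesis in ii) can always be met by appending one unobserved coordinate. The resulting problem satisfies Assumptions 1, 4, and 15iii) of [7]. The surrogate constraint algorithm therefore converges strongly to its solution [7, Thm. 16].

Proposition 4i) gives the first statement below. The second follows by taking the posterior mean as the procedure and integrating.

**Corollary 10** *Suppose that Assumption 1 holds and let $\varepsilon>0$.*

i) *For every procedure $\xi$, some problem (3) satisfies (4).*

ii) *For every prior $\mu$, some problem (3) has Bayes risk at most $\int_0^1B_\mu(\sigma/\sqrt t)\,dt+\varepsilon$.*

Since (4) is pointwise, adaptivity is inherited. If one procedure is accurate on many subsets of $K$, one convex program satisfies all the corresponding averaged bounds.

### D. Minimax rates

Rates for ill-posed problems are usually stated in the *sequence model*. There $L\colon\mathcal H\to\ell^2$ is nonzero, bounded, and linear, and $g$ has infinitely many independent standard normal entries. Risks and budgets are defined as before, and the proof of Proposition 4 is unchanged.

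**Proposition 11** (See Appendix) *If $\rho$ is a budget in the sequence model and $\varepsilon>0$, then $\rho+\varepsilon$ is a budget for the first $m$ measurements whenever $m$ is large enough.*

In either model, let $R_c(\sigma)$ be the infimum of the worst-case errors on $K$ of problems (3) that use finitely many measurements.

**Corollary 12** (See Appendix) *For every nonempty compact $K$,*

$$R(\sigma)\le R_c(\sigma)\le\int_0^1R(\sigma/\sqrt t)\,dt.\tag{10}$$

*In particular, the following hold for $0\le\theta<1$.*

i) *If $R(s)\le Cs^{2\theta}$ for all $s\ge\sigma$, then $R_c(\sigma)\le C\sigma^{2\theta}/(1-\theta)$.*

ii) *If $R$ is positive and regularly varying at $0$ with index $2\theta$, then $\limsup_{\sigma\to0}R_c(\sigma)/R(\sigma)\le1/(1-\theta)$. For $\theta=0$ the ratio tends to $1$.*

iii) *If $K$ is star-shaped about $x_0$, lies within distance $D$ of $x_0$, and $R(\sigma)>0$, then*

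$$R_c(\sigma)\le R(\sigma)\Big(1+\ln\frac{D^2}{R(\sigma)}\Big).$$

### E. Discussion

- The weights depend only on $p$, $a$, $\overline q$, and $\varepsilon$. The penalty depends on $L$, $\sigma$, $K$, the budget, and the tolerance.
- Further closed convex constraints satisfied by $K$, such as nonnegativity, can be enforced by a final projection without increasing the error.
- Theorem 9 concerns what convex programs can express. It does not bound the cost of evaluating $f$, and the condition number of the weights in (8) is exponential in $p$.

## V. LIMITS OF THE RESULT

### A. The average cannot be improved

Scalar priors can approximate any nonincreasing step profile of the Bayes risk while making Corollary 10ii) asymptotically an equality. The calculation follows the analysis of sparse priors by Donoho and Johnstone [10].

Let $C_\mu$ be the infimum of the Bayes risks of (3) over all positive weights and all proper lower semicontinuous convex penalties.

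**Theorem 13** (See Appendix) *Let $\mathcal H=\mathbb R$, $L=\mathrm{Id}$, and $\sigma=1$. Let $\Gamma(t)=\sum_kc_k\mathbf 1_{\{t<t_k\}}$ be a finite nonempty sum, with $c_k>0$ and distinct $t_k>0$. There are finitely supported priors $\mu_\lambda$ and numbers $\gamma_\lambda>0$ such that, as $\lambda\to+\infty$,*

$$\int_0^1\Big|\frac{B_{\mu_\lambda}(1/\sqrt t)}{\gamma_\lambda}-\Gamma(t)\Big|\,dt\to0\qquad\text{and}\qquad\frac{C_{\mu_\lambda}}{\gamma_\lambda}\to\int_0^1\Gamma(t)\,dt.$$

*Moreover, suppose that Corollary 10ii) holds for all problems with $dt$ replaced by a finite measure $\nu$ on $]0,1]$. Then $\nu(]0,t])\ge t$ for every $t\in\,]0,1]$.*

Since $t\mapsto B_\mu(\sigma/\sqrt t)$ is nonincreasing, no such $\nu$ gives a smaller bound for any prior.

### B. The weights cannot be dropped

**Theorem 14** (See Appendix) *Let $Q,c\ge1$, $\mathcal H=\mathbb R^3$, $\sigma=1$, and $L=\operatorname{diag}(1,1,Q^{-1/2})$. There is a compact star-shaped set $K$ such that:*

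i) *$R(1)\le72$ and $R_c(1)\le72\big(1+\ln(c^2Q^3)\big)$.*

ii) *For every positive definite matrix $W$ with condition number at most $c$, and every proper lower semicontinuous convex $f$, the minimizer of*

$$\langle W(Lx-y)\mid Lx-y\rangle+f(x)$$

*has worst-case mean square error greater than $Q/11$ on $K$.*

Direct inversion of $L$ has error $Q+2$. With $c=1$, no convex penalty improves on it by more than a constant factor, whereas unequal weights achieve $O(\ln Q)$. With $c=Q$, we see that the condition number must in general grow at least like a power of $a$.

## VI. CONCLUSION

For linear measurements in white Gaussian noise and compact signal sets, weighted convex least squares matches, up to any tolerance, the mean square error of any procedure averaged over lower signal-to-noise ratios. In the Bayesian form of this statement, the uniform average is optimal.

Two questions are not settled here. One is whether equal weights suffice, up to logarithmic factors, for all convex signal sets. The other is whether the factors in Corollary 12 are optimal for minimax risks, since Theorem 13 concerns Bayes risks.

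## APPENDIX A – PROOFS

**Proof of Proposition 4:** i): Compose $\xi_s$ with the projector onto the closed convex hull of $K$. This does not increase the error on $K$, and it bounds the loss by $4d^2$. Let $\rho(x)$ be the averaged error of the new procedure.

For $s\ge\sigma$, the total variation distance between the laws of $Lx+sg$ and $Lx'+sg$ is at most $\|L(x-x')\|/(2\sigma)$. Hence $\rho$ is continuous. Fubini's theorem shows that it is a budget.

ii): We have $B_\mu\le R$ for every prior. ∎

**Proof of Proposition 6:** Put $V_j=\Phi^{-1}(F_j)=\eta_j-T_j$. Let $\mathsf E_j$ denote expectation under the law of $Z$ tilted by $\exp\sum_{k<j}(\eta_kZ_k-Z_k^2/2)$. Then

$$F_j=\mathsf E_jH,\qquad\text{where }H=\Phi(\eta_j-Z_j).$$

Since $X$ is bounded, $T$ and $w$ are smooth, and $\|w\|\le d$.

*Verification of (6).* The inequalities $\Phi(\eta_j-a)\le F_j\le\Phi(\eta_j+a)$ give $|T_j|\le a$.

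The function $\Lambda=\phi\circ\Phi^{-1}$ is concave, because $\Lambda''=-1/\Lambda$. The conditional density $\pi_j=\partial_jF_j$ therefore satisfies

$$0<\pi_j=\mathsf E_j\Lambda(H)\le\Lambda(F_j)=\phi(V_j).$$

Hence $\partial_jV_j=\pi_j/\phi(V_j)\in\,]0,1]$.

Let $k,l<j$ and $\overline Z_k=Z_k-\mathsf E_jZ_k$, so that $|\overline Z_k|\le2a$. Differentiation gives

$$\partial_kF_j=\mathsf E_j[\overline Z_kH]=-\mathsf E_j[\overline Z_k(1-H)],\qquad\partial_k\partial_lF_j=\mathsf E_j[\overline Z_k\overline Z_l(H-F_j)].$$

With $M=\min\{F_j,1-F_j\}=\Phi(-|V_j|)$, it follows that $|\partial_kF_j|\le2aM$ and $|\partial_k\partial_lF_j|\le8a^2M$. The Gaussian tail bounds give $M\le\sqrt{\pi/2}\,\phi(V_j)$ and $|V_j|M\le\phi(V_j)$. Thus $|\partial_kV_j|\le3a$ and $|V_j\partial_kV_j|\le2a$. Finally,

$$|\partial_k\partial_lV_j|=\Big|\frac{\partial_k\partial_lF_j}{\phi(V_j)}+V_j\,\partial_kV_j\,\partial_lV_j\Big|\le8\sqrt{\pi/2}\,a^2+6a^2\le17a^2.$$

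*Error in one coordinate.* The variable $V_j(Y)$ is standard normal, and $T_j(Y)-Z_j=G_j-V_j(Y)$. Gaussian integration by parts gives $\mathsf E[G_jV_j(Y)]=\mathsf E\,\partial_jV_j(Y)$. Since $1-s\le-\ln s$,

$$\mathsf E(T_j(Y)-Z_j)^2=2\mathsf E\big(1-\partial_jV_j(Y)\big)\le-2\mathsf E\ln\frac{\pi_j(Y)}{\phi(V_j(Y))}=2I_j,\tag{11}$$

where $I_j=\mathsf h(Y_j\mid Y_{<j})-\mathsf h(G_j)$.

*Summation.* Let $m_j(t)$ be the minimum mean square error in estimating $Z_j$ from $\sqrt tZ+G$. Define $m_0(t)$ in the same way for $P_NX$. By (5),

$$B_\mu(\sigma/\sqrt t)=m_0(t)+\sum_jq_jm_j(t).$$

The chain rule for entropy and Lemma 2, applied conditionally on $Y_{<k}$, yield

$$2\sum_{j\ge k}I_j=\int_0^1\mathsf E\big\|Z_{\ge k}-\mathsf E[Z_{\ge k}\mid Y_{<k},\sqrt tZ_{\ge k}+G_{\ge k}]\big\|^2dt\le\int_0^1\sum_{j\ge k}m_j(t)\,dt.\tag{12}$$

For the inequality, degrade $Y_{<k}$ to $\sqrt tY_{<k}+\sqrt{1-t}\,G'$, with $G'$ an independent standard Gaussian vector. The resulting observation has the same joint law with $Z$ as $\sqrt tZ+G$.

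Put $q_0=0$. Multiply (12) by $q_k-q_{k-1}\ge0$ and sum over $k$ to get

$$2\sum_jq_jI_j\le\int_0^1\sum_jq_jm_j(t)\,dt.$$

The error of $w$ is $m_0(1)\le\int_0^1m_0(t)\,dt$. Together with (11), this proves the claim. ∎

**Proof of Proposition 7:** Sequential rules form a convex set. The risk $\mathcal R_{T,w}(x)$ is convex in $(T,w)$ and continuous in $x$. Hence the set of functions in $C(K)$ that majorize $\mathcal R_{T,w}-\rho$ for some rule is convex.

If the claim fails, this set is disjoint from the open convex set $\{v\in C(K)\mid\max v<\varepsilon\}$. By the Hahn–Banach theorem, a nonzero continuous linear functional separates the two sets. It is bounded above on the second set, and is therefore positive. After normalization it is a prior $\mu$ such that

$$\int(\mathcal R_{T,w}-\rho)\,d\mu\ge\varepsilon$$

for every rule. This contradicts Proposition 6 and Definition 3. ∎

**Proof of Proposition 8:** Elementary calculus gives

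$$|s\chi(s)|\le b/2,\qquad|\chi'(s)|\le1/b,\qquad|s\chi'(s)|\le1,\qquad|s\chi''(s)|\le2/b.$$

By (6) and $b=4a/\delta$, we obtain

$$|\partial_j\psi_j-T_j|\le\frac{2a|\eta_j|}{b}=\frac\delta2|\eta_j|,\qquad|\partial_j^2\psi_j-\chi(\eta_j)\partial_jT_j|\le\frac{4a}{b}=\delta.\tag{13}$$

For $k,l<j$ we also obtain

$$|\partial_k\psi_j|\le6a^2/\delta,\qquad|\partial_k\partial_j\psi_j|\le6a,\qquad|\partial_k\partial_l\psi_j|\le36a^3/\delta.\tag{14}$$

The $(k,l)$ entry of $A^{-1/2}\nabla^2\psi\,A^{-1/2}$ is

$$3\delta\mathbf 1_{\{k=l\}}+(1-6\delta)\sum_{j\ge\max\{k,l\}}\frac{\alpha_j}{\sqrt{\alpha_k\alpha_l}}\,\partial_k\partial_l\psi_j.$$

The first term and the terms with $j=k=l$ form a diagonal matrix. By (13), its entries lie in $[2\delta,1-2\delta]$. Every other term has $\alpha_j/\sqrt{\alpha_k\alpha_l}\le\sqrt\tau$. By (14), those terms form a matrix of norm at most $p^2\sqrt\tau\cdot36a^3/\delta=\delta$. This proves the Hessian bounds.

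Next,

$$\widetilde T_k=(1-6\delta)\partial_k\psi_k+3\delta\eta_k+(1-6\delta)\sum_{j>k}\frac{\alpha_j}{\alpha_k}\partial_k\psi_j.$$

The last sum has modulus at most $6p\tau a^2/\delta\le\delta a$. The remaining assertion follows from (13) and $|T_k|\le a$. ∎

**Proof of Theorem 9:** i): By Proposition 7, choose a rule with $\mathcal R_{T,w}\le\rho+\varepsilon/3$. Define $\psi$ and $\widetilde T$ as in Section IV-B.

*Observed coordinates.* For $x\in K$ we have $\mathsf E\eta_j^2\le2a^2$. Proposition 8 then gives $\mathsf E(\widetilde T_j-T_j)^2\le(12\delta a)^2$. Since $|T_j-z_j(x)|\le2a$, replacing $T$ by $\widetilde T$ raises the risk by at most

$$\overline q\,(48\delta a^2+144\delta^2a^2)\le72\delta a^2\overline q\le\varepsilon/3.$$

The map $\widetilde T$ is a smooth diffeomorphism of $\mathbb R^p$. With $\psi^*$ the convex conjugate of $\psi$, set

$$h(z)=\psi^*(Az)-\tfrac12\langle Az\mid z\rangle.$$

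Its Hessian is $A(\nabla^2\psi)^{-1}A-A$, with $\nabla^2\psi$ evaluated at $\widetilde T^{-1}(z)$. Hence $\delta A\preceq\nabla^2h\preceq A/\delta$. Add a constant to $h$ so that $h\ge0$. Up to terms independent of $z$,

$$\tfrac12\langle A(z-\eta)\mid z-\eta\rangle+h(z)=\psi^*(Az)-\langle Az\mid\eta\rangle.\tag{15}$$

The unique minimizer of (15) is $z=\widetilde T(\eta)$.

*Kernel component.* Let $\vartheta\colon\mathbb R^p\to[0,1]$ be smooth and compactly supported, and put $\kappa=\vartheta\cdot(w\circ\widetilde T^{-1})$. Choose $\vartheta=1$ on the image under $\widetilde T$ of a large ball. Replacing $w$ by $\kappa\circ\widetilde T$ changes the loss only when $\eta$ is outside this ball, and then by at most $4d^2$. For a large enough ball, the risk rises by at most $\varepsilon/3$ on $K$.

The second derivative of $\kappa$ is bounded and $h$ is strongly convex. Hence there is $\beta>0$ such that $h-\beta\langle\kappa(\cdot)\mid v\rangle$ is convex for every $v$ with $\|v\|\le1$. Define

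$$f(x)=2\sigma^2\Big(h(z(x))+\beta\big\|P_Nx-\kappa(z(x))\big\|\Big).\tag{16}$$

Writing the norm as a supremum of scalar products exhibits $f$ as a supremum of convex functions. It is nonnegative and bounded on bounded sets.

The data term of (3) is $\sigma^2\langle A(z-\eta)\mid z-\eta\rangle$. By (15) and (16), the unique solution is given by

$$z(\overline x)=\widetilde T(\eta),\qquad P_N\overline x=\kappa(\widetilde T(\eta)).$$

Its risk is at most $\rho+\varepsilon$.

ii): Choose a unit vector $e\in N$ with $c_0:=\max_{x\in K}|\langle x\mid e\rangle|\le\sqrt\varepsilon/4$. In infinite dimension this is possible because the scalar products with an orthonormal sequence in $N$ tend to zero uniformly on $K$.

Let $P$ be the projector onto $e^\perp$. Replace $\kappa$ by $P\kappa$ in (16) and restrict $f$ to $e^\perp$. The solution $\widehat x(y)$ of the resulting problem (3) is the projection of the solution in i). Thus $\mathsf E\|\widehat x-Px\|^2\le\rho(x)+\varepsilon$. Both $\|\widehat x\|$ and $f(\widehat x)$ grow at most polynomially in $\eta$.

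For $\zeta,\alpha_0>0$, set

$$c=c_0+\zeta\max_Kf\circ P,\qquad f_0(x)=\zeta f(Px)-c-\langle x\mid e\rangle,\qquad r=-\Big(c+\frac1{2\alpha_0\zeta}\Big)e.$$

Then $K\subset S$. For fixed $x'=Px$, the best feasible value of $\langle x\mid e\rangle$ in (2) is $\zeta f(x')-c$. Substituting it shows that the component $x'_{\alpha_0}$ of the solution minimizes

$$J_y(x')+\alpha_0\Omega(x'),\qquad\text{where }\Omega(x')=\|x'\|^2+\zeta^2f(x')^2$$

and $J_y$ is the objective of (3) on $e^\perp$. Comparison with $\widehat x$ gives

$$\Omega(x'_{\alpha_0})\le\Omega(\widehat x),\qquad J_y(x'_{\alpha_0})-J_y(\widehat x)\le\alpha_0\Omega(\widehat x).\tag{17}$$

With $z=z(x')$, equations (15) and (16) imply

$$J_y(x')-J_y(\widehat x)\ge\sigma^2\|A^{1/2}(z-\widetilde T(\eta))\|^2+2\sigma^2\beta\|P_Nx'-P\kappa(z)\|.$$

Hence, as $\alpha_0\to0$, the solution of (2) converges for each $y$ to $\widehat x+(\zeta f(\widehat x)-c)e$.

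By (17), these solutions have a common polynomial bound in $\eta$. The densities of $\eta$, for $x\in K$, have a common envelope with Gaussian tails. The convergence therefore holds in mean square, uniformly on $K$.

The error of the limit along $e$ is at most $2c_0+\zeta\big(f(\widehat x)+\max_Kf\circ P\big)$. For small $\zeta$, its mean square is at most $\varepsilon/2$ on $K$. Fix such a $\zeta$, and then take $\alpha_0$ small enough. ∎

**Proof of Proposition 11:** Let $\omega_m$ be the supremum over $K$ of the norm of the part of $Lx$ beyond coordinate $m$. Since $LK$ is compact, $\omega_m\to0$.

Fix a prior and $s\ge\sigma$. Complete the first $m$ measurements by independent noise of level $s$, and apply the posterior mean of the full model. The law of the input changes by at most $\omega_m/(2\sigma)$ in total variation, and the loss is at most $4d^2$. Averaging over the added noise does not increase the error. The truncated model thus has Bayes risk at most $B_\mu(s)+2d^2\omega_m/\sigma$. ∎

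**Proof of Corollary 12:** Inequality (10) follows from Propositions 4ii) and 11 and Theorem 9.

i): Integrate $t^{-\theta}$.

ii): The bounded function $U(v)=R(v^{-1/2})$ is regularly varying at infinity with index $-\theta>-1$. Karamata's theorem [2, Prop. 1.5.8] gives $\int_0^vU\sim vU(v)/(1-\theta)$. Take $v=\sigma^{-2}$.

iii): Translate so that $x_0=0$. Multiplying data at level $\sigma/\sqrt t$ by $\sqrt t$ gives data at level $\sigma$ for the signal $\sqrt t\,x\in K$. Hence $R(\sigma/\sqrt t)\le\min\{D^2,R(\sigma)/t\}$. Integrate this bound. ∎

**Proof of Theorem 13:** Put $\gamma_\lambda=\lambda^2e^{-\lambda^2/2}$ and $a_k=\lambda/\sqrt{t_k}$. Let $\mu_\lambda$ give mass $c_kt_ke^{-\lambda^2/2}$ to $a_k$, and the remaining mass to $0$. For large $\lambda$, the mass at $0$ is at least $1/2$. The zero estimator has risk $\gamma_\lambda\sum_kc_k$, which bounds $C_{\mu_\lambda}$ and all the Bayes risks.

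*Upper bound on the Bayes risk.* Fix $t\in\,]0,1]$ different from every $t_k$. Estimate $0$ if $\sqrt t\,y\le\lambda$, and otherwise the atom $a_k$ nearest to $y$. The loss is always $O(\lambda^2)$.

At $x=0$, an error has probability at most $e^{-\lambda^2/2}/\lambda$, so it contributes $o(\gamma_\lambda)$. At $x=a_k$, with probability tending to one, the output is $a_k$ if $t>t_k$ and $0$ if $t<t_k$. Therefore

$$\limsup_{\lambda\to+\infty}B_{\mu_\lambda}(1/\sqrt t)/\gamma_\lambda\le\Gamma(t).\tag{18}$$

*Lower bound for convex programs.* The solution map $T$ of (3) is a proximity operator on $\mathbb R$, so it is nondecreasing and $1$-Lipschitz. We may assume that its risk is at most $\gamma_\lambda\sum_kc_k$.

Fix $\omega\in\,]0,1/2[$. If $T((1-\omega)\lambda)>1$, the atom at $0$ contributes at least $\Phi(-(1-\omega)\lambda)/2$. This is impossible for large $\lambda$. Hence $T(y)\le1+(y-(1-\omega)\lambda)_+$ for all $y$. On the event $|g|\le\omega\lambda$, we get

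$$a_k-T(a_k+g)\ge\min\{a_k,(1-2\omega)\lambda\}-1.$$

Letting $\lambda\to+\infty$ and then $\omega\to0$ gives

$$\liminf_{\lambda\to+\infty}C_{\mu_\lambda}/\gamma_\lambda\ge\sum_kc_k\min\{1,t_k\}=\int_0^1\Gamma.\tag{19}$$

*Conclusion.* By (18) and dominated convergence, the positive part of $B_{\mu_\lambda}(1/\sqrt t)/\gamma_\lambda-\Gamma(t)$ tends to zero in $L^1$. Corollary 10ii) gives $C_{\mu_\lambda}\le\int_0^1B_{\mu_\lambda}(1/\sqrt t)\,dt$. With (19), this proves both limits.

For the last assertion, take $\Gamma=\mathbf 1_{\{t<t_1\}}$ with $t_1\le1$. The normalized Bayes risk is at most $1$ and tends to $0$ for $t>t_1$. The assumed bound and (19) then give $t_1\le\nu(]0,t_1])$. ∎

**Proof of Theorem 14:** We use the coordinates $z=Lx$, in which the loss is $\|z\|_Q^2=z_1^2+z_2^2+Qz_3^2$. Let $\Delta=\sqrt Q$, and let $n$ be even with $2cQ<n\le2cQ+2$. Define $K$ by

$$LK=\{\lambda b_j\mid0\le\lambda\le1,\ 0\le j\le n\},\qquad b_j=\big(n\Delta,\,j\Delta,\,(-1)^j\big).$$

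Then $K$ is star-shaped about $0$, and $\|x\|^2\le72c^2Q^3$ on $K$.

i): Take $z=\lambda b_j$ and $z'=\lambda'b_k$ with $\lambda\ge\lambda'$. Let $\ell$ be the distance between their projections on the first two coordinates.

If $j=k$, then $|z_3-z_3'|\le\ell/\Delta$. If $j\ne k$, the distance from $\lambda\Delta(n,j)$ to the line spanned by $(n,k)$ is at least $\lambda\Delta/\sqrt2$, while $|z_3-z_3'|\le2\lambda$. In both cases, $\|z-z'\|_Q^2\le9\ell^2$.

Estimate $z$ by a point of $LK$ whose first two coordinates are nearest to $(y_1,y_2)$. Then $\mathsf E\ell^2\le4\mathsf E(g_1^2+g_2^2)=8$, so $R(1)\le72$. As in Corollary 12iii),

$$R_c(1)\le\int_0^1\min\{72c^2Q^3,72/t\}\,dt=72\big(1+\ln(c^2Q^3)\big).$$

ii): The map $T\colon y\mapsto L\overline x(y)$ is a proximity operator for the norm $\|\cdot\|_W$ defined by $W$. It is therefore nonexpansive in that norm. Suppose that its risk is at most $Q/11$ on $K$.

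With one common noise vector $g$, put

$$y_j=(n\Delta,j\Delta,0)+g,\qquad\epsilon_j=T(y_j)-b_j.$$

The likelihood ratio of $y_j$ with respect to $b_j+g$ has second moment $\exp(1)$. By Cauchy–Schwarz, $\mathsf E\|\epsilon_j\|_Q\le\sqrt{\exp(1)Q/11}\le\Delta/2$. Hence $\mathsf E\|\epsilon_j\|\le\Delta/2$ and $\mathsf E|\epsilon_{j,3}|\le1/2$.

Let $v=(0,\Delta,0)$ and $d_j=T(y_{j+1})-T(y_j)$. The third coordinates of the $b_j$ alternate between $1$ and $-1$, so $\mathsf E|d_{j,3}|\ge1$. Thus $\mathsf E\|d_j-v\|^2\ge1$.

On the other hand, $\|d_j\|_W\le\|v\|_W$, which implies

$$\|d_j-v\|_W^2\le2\langle v-d_j\mid Wv\rangle.$$

Since $n$ is even, $\sum_{j=0}^{n-1}(v-d_j)=\epsilon_0-\epsilon_n$. Summing over $j$ and taking expectations gives

$$\lambda_{\min}(W)\,n\le2\lambda_{\max}(W)\Delta^2.$$

Hence $n\le2cQ$, a contradiction. ∎
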